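\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LCE}{\mathrm{LCE}}

\title{Local Clustering on Graphs via Compressive Sensing:\\ A Short Proof of Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local cluster extraction finds a cluster by applying Subspace Pursuit to a linear system built from the graph Laplacian. The main theorem of Shen and Kang says that two extracted sets overlap almost completely when their seeds share a cluster, and hardly at all otherwise. Its proof rests on the general perturbation theory of Subspace Pursuit. We give a short proof that uses no sparse recovery theorem: a least squares fit stays inside the cluster whichever support is chosen, so each iteration does essentially as well as a gradient step. The hypothesis printed by Shen and Kang is satisfied by no graph. We therefore work under the conditions that their proof uses, which we weaken, and we show by examples that these cannot be omitted. Their unsupervised theorem follows by double counting.
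\end{abstract}

\section{Introduction}

Local clustering asks for the cluster that contains a few given nodes, called seeds. The indicator vector of a cluster lies almost in the kernel of the graph Laplacian $L$, and \citet{LM20} used this to turn the task into a sparse recovery problem. \citet{LS23} proposed fixing a \emph{removal set} $U$ of nodes believed to be in the cluster and solving for the others by least squares. \citet{SLL23} combined the two ideas into Local Cluster Extraction (LCE), whose solver is the Subspace Pursuit algorithm of \citet{DM09}.

\citet{SK} built a semi-supervised and an unsupervised method from repeated calls to LCE. Their main result, Theorem 1 of their paper, justifies the overlap test used by the first method, and their Theorem 2 treats the second. Both proofs compare the sparse problem for $L$ with the one for the graph without inter-cluster edges. They import a uniqueness theorem and a rounding theorem from \citet{SLL23}. The hard step is the theorem of \citet{Li16} on Subspace Pursuit with a perturbed matrix. Like the analysis of \citet{SXL13}, it needs the restricted isometry bound $\delta_{3r}<0.4859$ at sparsity $r$.

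Such a theorem must show that the algorithm finds the right support for a general matrix. For a Laplacian this work can be skipped. The matrix $L^\top L$ is nearly block diagonal, so columns chosen outside the cluster receive negligible coefficients, and the cluster leaves room for only about $r$ others. Truncation to $r$ entries therefore costs almost nothing, and what remains is gradient descent on a quadratic.

Several ingredients are known. \citet{LS23} used the block structure of the normal equations for a single least squares problem on a set containing the cluster. \citet{JTK14} analyzed thresholding algorithms through the decrease of the objective, and made truncation cheap by enlarging the sparsity level. Here the block structure makes it cheap at the level that LCE uses. Our gradient estimate is the classical one of \citet{Polyak63}, and the passage from vectors to sets is as in \citet{LM20}. The contributions are the following.

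\begin{enumerate}
\item We prove the overlap theorem for the unchanged algorithm from two elementary lemmas. The whole proof is in Appendices \ref{pfL1}--\ref{pfT1} and cites no other result.
\item The proof needs less than the original. Any constant bound $\delta_{2r}\le\delta<1$ replaces $\delta_{3r}<0.4859$, the set $U$ may contain $o(n)$ wrong nodes, and the size passed to LCE need not match the cluster of the sampled node.
\item We clarify the hypotheses. The printed theorems hold vacuously, and their proofs use three conditions missing from their statements. We state these conditions and give a counterexample for the omission of each.
\end{enumerate}

Section \ref{secPrelim} describes LCE and the assumptions. Sections \ref{secSS} and \ref{secUS} state the semi-supervised and unsupervised results, Section \ref{secEx} gives examples, and Section \ref{secConc} concludes. The proofs follow in the appendices.

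\section{Preliminaries and Model Assumptions}\label{secPrelim}

Let $G=(V,E)$ be an undirected graph on $n$ nodes with non-negative adjacency matrix $A$, degree matrix $D$ and Laplacian $L=I-D^{-1}A$. The clusters $C_1,\dots,C_k$ partition $V$ and have sizes $n_1,\dots,n_k$. Let $L^{in}$ be the Laplacian after all inter-cluster edges are deleted, and put $\Delta L=L-L^{in}$. The matrix $L^{in}$ is block diagonal and $L^{in}\one_{C_s}=0$. It is defined only if every node has an edge within its own cluster, so, as in the proofs of \citet{SK}, there are no outliers.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $x_S$ for the vector $x$ with its entries outside $S$ set to zero. The set $\mathcal L_r(x)$ indexes the $r$ entries of $x$ of largest magnitude, with ties broken arbitrarily. Thus $H_rx:=x_{\mathcal L_r(x)}$ is a nearest $r$-sparse vector to $x$. The restricted isometry constant $\delta_\sigma(L)$ is the least $\delta$ such that $(1-\delta)\|x\|^2\le\|Lx\|^2\le(1+\delta)\|x\|^2$ for all $\sigma$-sparse $x$.

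Fix $t\in\mathbb Z^+$, $\epsilon\in(0,1)$, $\gamma\in[0.1,0.5]$ and $R\in[0.1,0.9]$. Given seeds $\Gamma$ and a size $\hat n$, the call $\LCE(A,\hat n,\Gamma)$ runs as follows, with set sizes rounded to integers.
\begin{enumerate}
\item Let $\Omega=\mathcal L_{(1+\epsilon)\hat n}\big((AD^{-1})^tD\one_\Gamma\big)$.
\item Let $U$ consist of the $\gamma|\Omega|$ nodes of $\Omega$ with the smallest \emph{scores} $|L|^\top|L\one_\Omega|$, where absolute values are taken entrywise. Put $r=\hat n-|U|$.
\item For $x$ supported in $V\setminus U$ define
\[
F(x)=\|L(\one_U+x)\|,\qquad g(x)=\big(L^\top L(\one_U+x)\big)_{V\setminus U}.
\]
The \emph{fit} on $T\subset V\setminus U$ is the minimizer of $F$ among vectors supported in $T$. Selecting indices in $V\setminus U$, start from $S_0=\mathcal L_r(g(0))$ and iterate
\[
x^j=\text{fit on }S_j,\qquad u^j=\text{fit on }S_j\cup\mathcal L_r(g(x^j)),\qquad S_{j+1}=\mathcal L_r(u^j).
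\]
\item After $m=\Theta(\log n)$ iterations, return $U\cup\{i:x^m_i>R\}$.
\end{enumerate}
Step 3 is Subspace Pursuit for the columns of $L$ outside $U$ and the data $L\one_{V\setminus U}=-L\one_U$.

All asymptotic notation refers to $n\to\infty$ and is uniform over the calls that occur in the statement at hand.

\begin{assumption}\label{A1}
$\|\Delta L\|=o(1)$, and $\delta_{2r}(L)\le\delta$ for a constant $\delta<1$.
\end{assumption}

\begin{assumption}\label{A2}
There are $k\ge2$ clusters, and all sizes $n_s$ and $\hat n$ lie in $[n_{\min},n]$, where $n_{\min}=\Theta(n)$.
\end{assumption}

\begin{assumption}\label{A3}
For all distinct $i,j\in C_s$, at least $(1-o(1))n_{\min}^2/n$ seeds $v\in C_s$ satisfy $i,j\in\LCE(A,n_{\min},v)$.
\end{assumption}

\begin{assumption}\label{A4}
A call with seeds in $C_s$ has $|U\setminus C_s|=o(n)$.
\end{assumption}

Assumptions \ref{A2} and \ref{A3} are those of \citet{SK}. The other two need an explanation. The first assumption of that paper asks for $\|\Delta L\|=o(1)$ and $(\delta_n(L))^{\log n}=o(1)$. But $L\one_V=0$, so
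\[
\delta_n(L)\ge1\quad\text{for every graph.}
\]
This line proves both of their theorems exactly as printed, but it says nothing about the algorithms. The content of the theorems lies in the conditions under which their proof runs. That proof applies their Lemma 1, which assumes $U\subset C_s$. It also applies Li's theorem (their Lemma 5), which assumes $\delta_{3r}<0.4859$, with the constants of $L$. Assumptions \ref{A4} and \ref{A1} are weaker forms of these two conditions. Moreover, the output of LCE always contains $U$, so Assumption \ref{A4} is necessary for LCE to make only $o(n)$ errors.

\section{Semi-supervised Local Clustering}\label{secSS}

The semi-supervised method keeps a seed set $\Gamma_s\subset C_s$ and an estimate $\tilde C_s=\LCE(A,n_s,\Gamma_s)$. It repeats two steps.
\begin{enumerate}
\item Sample a node $v$ and compute $C^\#=\LCE(A,\hat n,v)$. Here $\hat n=n_1$ if only $C_1$ is sought, and $\hat n=\min_sn_s$ if all clusters are sought.
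\item If $|\tilde C_s\cap C^\#|>|C^\#|/2$, add $v$ to $\Gamma_s$ and recompute $\tilde C_s$.
\end{enumerate}
The following is the main theorem. It holds for either choice of $\hat n$ and does not need Assumption \ref{A3}.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A4}, for each $s=1,\dots,k$,
\[
|\tilde C_s\cap C^\#|=\begin{cases}(1-o(1))\,|C^\#|,& v\in C_s,\\ o(|C^\#|),& v\notin C_s.\end{cases}
\]
\end{theorem}

For large $n$ the test therefore accepts $v$ exactly when $v\in C_s$, and by induction $\Gamma_s$ never leaves $C_s$.

\section{Unsupervised Local Clustering}\label{secUS}

Put $C^\#(v)=\LCE(A,n_{\min},v)$. The unsupervised method samples $\ell$ seeds uniformly and records how often each pair of nodes is returned together. As $\ell\to\infty$ these frequencies tend to the co-membership matrix
\[
M_{i,j}=\tfrac1n\,\big|\{v: i,j\in C^\#(v)\}\big|.
\]
A cluster is read off by thresholding a row of $M$ at $\tau=\frac12(n_{\min}/n)^2$. Define the error rate of a node $j$ by
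\[
f_j=\tfrac1n\,\big|\{v: j\in C^\#(v),\ v\text{ is not in the cluster of }j\}\big|.
\]

\begin{proposition}\label{P1}
Under Assumptions \ref{A1}--\ref{A4}, we have $\sum_jf_j=o(n)$ and
\[
\begin{cases}M_{i,j}\ge(2-o(1))\tau,&\text{if $i$ and $j$ are in the same cluster},\\ M_{i,j}\le f_i+f_j,&\text{otherwise.}\end{cases}
\]
\end{proposition}

To bound every single entry between clusters, the proof of Proposition 1 in \citet{SK} gives each node outside $C_s$ the same share $1/(n-n_s)$ of the errors made from seeds in $C_s$. This is the third unstated condition. Since $n-n_s\ge n_{\min}$, it implies the weaker condition
\begin{equation}\label{spread}
\max_jf_j=O\Big(\frac1n\sum_jf_j\Big).
\end{equation}

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A4} and for large $n$, there is a set $Z$ of $o(n)$ nodes such that
\[
C_s\subset\{i:M_{v,i}>\tau\}\subset C_s\cup Z\qquad\text{for all $s$ and all }v\in C_s\setminus Z.
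\]
If \eqref{spread} holds, then $Z=\emptyset$, so that $\{i:M_{v,i}>\tau\}=C_s$ for every $v\in C_s$. The same is true if $\|\Delta L\|=o(n^{-1/2})$ and each $U$ lies in the cluster of its seed.
\end{theorem}

When $Z=\emptyset$, the one matrix $M$ assigns every node correctly. The pseudocode of \citet{SK} recomputes $M$ after deleting each cluster found. For that version, their argument and ours both need the hypotheses to hold for the graph in each round.

\section{Examples}\label{secEx}

The results of this section are not used to prove Theorems \ref{T1} and \ref{T2}. The first derives the hypotheses of Theorem \ref{T1} from properties of the graph. Let $Q=D^{-1}A$, and let $\Pi$ be the orthogonal projection that averages a vector over each cluster.

\begin{proposition}\label{P2}
Let $G$ have no loops and a fixed number $k\ge2$ of clusters of equal size $q$. Suppose that $\|Q-\Pi\|=o(1)$, that $\max_{i,j}Q_{ij}=O(1/n)$, and that uniformly over nodes only a fraction $o(1)$ of the degree goes to other clusters. If $\hat n=q$, $t\ge2$ and $\gamma(1+\epsilon)>1/2$, then Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold for every nonempty $\Gamma\subset C_s$.
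\end{proposition}

This covers, with high probability, the symmetric stochastic block model with constant intra-cluster probability and any inter-cluster probability tending to zero. There the hypotheses follow from Hoeffding's inequality for the degrees and the standard bound $\|A-\mathbb EA\|=O(\sqrt n)$.

The second result shows that the three unstated conditions cannot be omitted. Parts (a) and (b) use particular tie-breaking rules, which \citet{SK} leave unspecified.

\begin{proposition}\label{P3}
\leavevmode
\begin{enumerate}
\item[(a)] Assumptions \ref{A1}--\ref{A3} do not imply the conclusion of Theorem \ref{T1}, even if $\delta_{3r}(L)<0.4859$.
\item[(b)] Assumptions \ref{A1}--\ref{A4} do not imply exact recovery from a row of $M$ at any threshold, even if $\|\Delta L\|=O(n^{-1/2})$ and each $U$ lies in the cluster of its seed.
\item[(c)] If the constant bound in Assumption \ref{A1} is replaced by $(\delta_{3r}(L))^{\log n}=o(1)$, as in Lemma 1 of \citet{SK}, then $G$, $n_1$ and a removal set $U\subset C_1$ need not determine $C_1$ up to $o(n)$ nodes.
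\end{enumerate}
\end{proposition}

\section{Conclusion and Discussion}\label{secConc}

{\bf Conclusion.} The overlap theorem follows from one normal equation and one gradient step. These replace the perturbation theory of Subspace Pursuit and the uniqueness theorem for the unperturbed problem.

\medskip\noindent
{\bf Limitation.} Assumption \ref{A4} is verified here only for dense graphs. If $t$ is fixed and each node has $n^{o(1)}$ neighbors, a walk from one seed reaches $o(n)$ nodes, so $\Omega$ is decided almost entirely by ties. Also, testing Assumption \ref{A1} on $\one_{C_s}$ shows that it forces $2r<\min_sn_s$. This excludes the experimental choice $\gamma=0.2$, $\epsilon=0.8$ of \citet{SK}, which their condition $\delta_{3r}<0.4859$ excludes as well.

\begin{thebibliography}{9}

\bibitem[Dai and Milenkovic(2009)]{DM09}
W. Dai and O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. \emph{IEEE Transactions on Information Theory}, 55(5):2230--2249, 2009.

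\bibitem[Jain et~al.(2014)]{JTK14}
P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1410.5137.

\bibitem[Lai and Mckenzie(2020)]{LM20}
M.-J. Lai and D. Mckenzie. Compressive sensing for cut improvement and local clustering. \emph{SIAM Journal on Mathematics of Data Science}, 2(2):368--395, 2020.

\bibitem[Lai and Shen(2023)]{LS23}
M.-J. Lai and Z. Shen. A compressed sensing based least squares approach to semi-supervised local cluster extraction. \emph{Journal of Scientific Computing}, 94(3):63, 2023.

\bibitem[Li(2016)]{Li16}
H. Li. Improved analysis of SP and CoSaMP under total perturbations. \emph{EURASIP Journal on Advances in Signal Processing}, 2016:112, 2016.

\bibitem[Polyak(1963)]{Polyak63}
B. T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

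\bibitem[Shen and Kang(2025)]{SK}
Z. Shen and S. H. Kang. Advancing local clustering on graphs via compressive sensing: Semi-supervised and unsupervised methods. In \emph{Topology, Algebra, and Geometry in Data Science (TAG-DS 2025)}, PMLR 321:126--146. arXiv:2504.19419.

\bibitem[Shen et~al.(2023)]{SLL23}
Z. Shen, M.-J. Lai, and S. Li. Graph-based semi-supervised local clustering with few labeled nodes. In \emph{Proceedings of IJCAI}, pages 4190--4198, 2023.

\bibitem[Song et~al.(2013)]{SXL13}
C.-B. Song, S.-T. Xia, and X.-J. Liu. Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants. arXiv:1309.6073, 2013.

\end{thebibliography}

\appendix

\section{Lemmas and deferred proofs}

Suppose that Assumptions \ref{A1} and \ref{A2} hold. Fix a cluster $C$ and a call to LCE with output $C^\#$. Since $\gamma(1+\epsilon)<1$, both $|U|$ and $r$ are $\Theta(n)$. Hence there are constants $0<a\le b$ with
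\[
\|Lx\|\ge a\|x\|\ \text{ for all $2r$-sparse }x,\qquad \|L\|\le b.
\]
The second bound follows by splitting a vector into $O(1)$ pieces that are $r$-sparse. Put
\[
\xi=\sqrt n\,\|\Delta L\|+|U\setminus C|^{1/2},\qquad \rho=\sqrt{1-a^2/b^2}<1.
\]
Write $x\approx y$ if $\|x-y\|=O(\xi)$, and call $x$ \emph{localized} if $\|x\|=O(\sqrt n)$ and $x\approx x_C$. For example, $\one_U$ is localized. The matrix $N=L^\top L$ is within $O(\|\Delta L\|)$ of the block diagonal matrix $(L^{in})^\top L^{in}$, so
\begin{equation}\label{block}
N\text{ maps localized vectors to localized vectors.}
\end{equation}

\begin{lemma}\label{L1}
The fit on any set $T\subset V\setminus U$ with $|T|\le2r$ is localized, with constants independent of $T$. In particular, $|C^\#\setminus C|=O(\xi^2)$.
\end{lemma}

\begin{lemma}\label{L2}
If $\hat n\ge|C|$, then $|C^\#\triangle C|=O(\xi^2+\rho^{2m}n)$.
\end{lemma}

\subsection{Proof of Lemma \ref{L1}}\label{pfL1}

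Let $x$ be the fit on $T$. Since $-Lx$ is an orthogonal projection of $L\one_U$, we have $\|x\|\le(b/a)\sqrt n$. The vector $z=x-x_C$ is supported in $T$, so the normal equations give $\langle N(\one_U+x),z\rangle=0$. Now $\one_U+x_C$ is localized and $z$ vanishes on $C$. By \eqref{block},
\[
a^2\|z\|^2\le\langle Nz,z\rangle=-\langle N(\one_U+x_C),z\rangle=O(\xi)\|z\|.
\]
Thus $z\approx0$. Taking $x=x^m$ gives $|C^\#\setminus C|\le|U\setminus C|+\|z\|^2/R^2=O(\xi^2)$. \qed

\subsection{Proof of Lemma \ref{L2}}\label{pfL2}

\emph{Truncation is harmless.} Let $y$ be localized and vanish on $U$. Since $\hat n\ge|C|$, we have $|C\setminus U|\le r+|U\setminus C|$. Keeping the $r$ largest entries of $y_C$ therefore drops at most $|U\setminus C|$ nonzero entries, each with square at most $\|y\|^2/r=O(1)$. So $y$ is within $O(\xi)$ of an $r$-sparse vector, that is,
\begin{equation}\label{trunc}
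H_ry\approx y.
\end{equation}

\emph{An iteration is as good as a gradient step.} Write $x=x^j$, $u=u^j$ and $g=g(x)$. By Lemma \ref{L1} and \eqref{block}, both $u$ and $g$ are localized, so \eqref{trunc} applies to them. The vector $H_ru$ is a competitor in the fit defining $x^{j+1}$, and $x-b^{-2}H_rg$ is a competitor in the fit defining $u$. As $F$ is $b$-Lipschitz,
\begin{equation}\label{compare}
F(x^{j+1})\le F(u)+O(\xi)\le F(x-b^{-2}g)+O(\xi).
\end{equation}

\emph{A gradient step contracts.} Let $x^*=H_r\one_{C\setminus U}$, $h=x-x^*$ and $p=(Nh)_{V\setminus U}$. By \eqref{trunc} we have $\one_U+x^*\approx\one_C$. Since $L\one_C=\Delta L\,\one_C\approx0$, it follows that $L(\one_U+x)\approx Lh$ and $g\approx p$. The vector $h$ is $2r$-sparse and vanishes on $U$, so $\|Lh\|^2=\langle p,h\rangle\le\|p\|\,\|Lh\|/a$. Hence $\|p\|\ge a\|Lh\|$, and
\[
\|L(h-b^{-2}p)\|^2=\|Lh\|^2-2b^{-2}\|p\|^2+b^{-4}\|Lp\|^2\le\|Lh\|^2-b^{-2}\|p\|^2\le\rho^2\|Lh\|^2.
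\]
Together with \eqref{compare} this gives, with a constant independent of $j$,
\begin{equation}\label{rec}
F(x^{j+1})\le\rho F(x^j)+O(\xi).
\end{equation}

Since $F(x^0)\le F(0)\le b\sqrt n$, we obtain
\[
a\|x^m-x^*\|\le F(x^m)+O(\xi)=O(\xi+\rho^m\sqrt n).
\]
So $w=\one_U+x^m$ satisfies $\|w-\one_C\|^2=O(\xi^2+\rho^{2m}n)$. Finally $C^\#=\{i:w_i>R\}$, and each node of $C^\#\triangle C$ contributes at least $0.01$ to $\|w-\one_C\|^2$. \qed

\begin{remark}
\citet{DM09} stop early and return $x^j$ if $F(x^{j+1})>F(x^j)$. In that case \eqref{rec} gives $F(x^j)=O(\xi)$, so both lemmas also hold with this rule.
\end{remark}

\subsection{Proof of Theorem \ref{T1}}\label{pfT1}

Let $C$ be the cluster of $v$. By Assumptions \ref{A1} and \ref{A4}, each of the two calls has $\xi^2=o(n)$ relative to the cluster of its seeds. Lemma \ref{L1} gives $|C^\#\setminus C|=o(n)$, and Lemma \ref{L2} gives $|\tilde C_s\triangle C_s|=o(n)$. Therefore $|\tilde C_s\cap C^\#|$ equals $|C^\#|-o(n)$ if $C=C_s$, and is $o(n)$ otherwise. Since $|C^\#|\ge|U|=\Theta(n)$, the theorem follows. \qed

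\subsection{Proof of Proposition \ref{P1}}

Let $C(v)$ be the cluster of $v$. Double counting and Lemma \ref{L1} give
\[
\sum_jf_j=\frac1n\sum_v|C^\#(v)\setminus C(v)|=o(n).
\]
For distinct $i,j$ in one cluster the lower bound is Assumption \ref{A3}, and $M_{i,i}\ge M_{i,j}$ covers the diagonal. If $i$ and $j$ lie in different clusters, every seed is outside the cluster of at least one of them, so $M_{i,j}\le f_i+f_j$. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $Z=\{j:f_j>\tau/4\}$. As $\tau=\Theta(1)$, Proposition \ref{P1} gives $|Z|=o(n)$. For $v\in C_s\setminus Z$ it also gives $M_{v,i}>\tau$ when $i\in C_s$, and $M_{v,i}\le\tau/2$ when $i\notin C_s\cup Z$. Under \eqref{spread} we have $\max_jf_j=o(1)$, so $Z$ is empty for large $n$. In the last case of the theorem $\xi=o(1)$, so Lemma \ref{L1} makes every $f_j$ zero. \qed

\section{Proofs for the examples}

\subsection{Proof of Proposition \ref{P2}}

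Assumption \ref{A2} is clear. For $\sigma$-sparse $x$, the Cauchy--Schwarz inequality gives $\|\Pi x\|^2\le(\sigma/q)\|x\|^2$. Since $\|L-(I-\Pi)\|=o(1)$, we recover the estimate
\begin{equation}\label{ric}
\delta_\sigma(L)\le\sigma/q+o(1)
\end{equation}
of \citet{LM20}, and $2r/q$ tends to $2-2\gamma(1+\epsilon)<1$. The block diagonal part of $Q$ is within $\|Q-\Pi\|$ of $\Pi$, and $I-L^{in}$ arises from it by scaling the rows by factors $1+o(1)$. Hence $\|\Delta L\|=o(1)$, and Assumption \ref{A1} holds.

Let $\pi_j$ be $(Q^\top)^jD\one_\Gamma$, normalized to have sum one. The vector $\pi_1$ has entries $O(1/n)$ and mass $1-o(1)$ on $C_s$. As $\|(Q^\top)^{t-1}-\Pi\|=o(1)$, we get $\|q\pi_t-\one_{C_s}\|=o(\sqrt n)$. The set where $q\pi_t>1/2$ thus differs from $C_s$ in $o(n)$ nodes. It has fewer than $|\Omega|$ elements, so it lies in $\Omega$. Therefore $|C_s\setminus\Omega|=o(n)$ and $|\Omega\setminus C_s|=\epsilon q+o(n)$.

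It follows that $y=(I-\Pi)\one_\Omega$ has norm $o(\sqrt n)$ on $C_s$ and entries at least $1-\epsilon-o(1)$ on $\Omega\setminus C_s$. The same is true of $(I+\Pi)|y|$, which is within $o(\sqrt n)$ of the score vector $(I+Q^\top)|L\one_\Omega|$. So, with $o(n)$ exceptions, the scores are below $(1-\epsilon)/2$ on $C_s$ and above it on $\Omega\setminus C_s$. Since $|U|/q$ tends to $\gamma(1+\epsilon)<1$, every node of $U$ has a score below $(1-\epsilon)/2$. This proves Assumption \ref{A4}. \qed

\subsection{Proof of Proposition \ref{P3}}

For (a) and (b), take two cliques $B_1,B_2$ of even size $q-1$ and two hubs $z_1,z_2$, each joined to all of $B_1\cup B_2$. Put $C_s=B_s\cup\{z_s\}$ and $\hat n=n_{\min}=q$. Choose $t\ge2$, $\gamma=1/2$, $\epsilon=3/4$ and $R=0.1$, so that $r=q/8+O(1)$. The matrix $Q-\Pi$ has $O(n)$ nonzero entries, each $O(1/n)$, and each $C_s$ is a clique. Hence $\|Q-\Pi\|$ and $\|\Delta L\|$ are $O(n^{-1/2})$. The proof of \eqref{ric} gives $\delta_{3r}(L)\le3/8+o(1)$.

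A walk from a seed in $B_s$ ends with mass $1/q+O(n^{-2})$ on each node of $B_s$ and $O(n^{-2})$ on each node of the other clique, so $B_s\subset\Omega$. From a hub all clique nodes tie, and the tie rule can put either clique into $\Omega$. We claim that \emph{a call with $B_s\subset\Omega$ returns $B_s$ and one hub, chosen by a tie in the last truncation.}

Indeed, $L\one_\Omega$ is $O(1/n)$ on $B_s$ and at least $1/8-o(1)$ on the rest of $\Omega$. The scores obey the same bounds, so $U\subset B_s$ and $r=|B_s\setminus U|+1$. Let $x$ be any of the fits $x^{m-1}$, $u^{m-1}$, $x^m$, and let $w=\one_U+x$. By \eqref{rec} and $F(u^{m-1})\le F(x^{m-1})$ we have $\|Lw\|=o(\sqrt n)$. The bound on $\delta_{3r}$, applied to $x-x^*$, then gives $\|w-\one_{B_s}\|=o(\sqrt n)$. The rows and columns of $Q$ have norm $O(n^{-1/2})$, and $Nw=w-Qw-Q^\top Lw$. Hence
\[
g(x)_i=x_i-c_i+o(1)\qquad\text{uniformly for }i\notin U,
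\]
where $c_i$ is $1$ on $B_s$, $1/2$ on the hubs and $0$ elsewhere. So $x_i=c_i+o(1)$ on the set where the fit is taken, and $g(x)_i=-c_i+o(1)$ off that set. As $S_{m-1}$ misses only $o(n)$ nodes of $B_s\setminus U$, the set defining $u^{m-1}$ contains $B_s\setminus U$ and both hubs. The two hub entries of $u^{m-1}$ are equal by symmetry. Thus $S_m$ consists of $B_s\setminus U$ and one hub, and $x^m>R$ on $S_m$. This proves the claim.

Resolve the last tie in favor of $z_1$ for half of the seeds in each clique, and in favor of $z_2$ for all other seeds. Each pair in $C_s$ is then returned by at least $(q-1)/2$ seeds in $C_s$. Since $n_{\min}^2/n=q/2$, Assumptions \ref{A1}--\ref{A3} hold.

\smallskip
(a) Let the call from $z_1$ put $B_2$ into $\Omega$, and let $\Gamma_1$ be one node of $B_1$. For $v=z_1\in C_1$ we get $|\tilde C_1\cap C^\#|\le1$.

\smallskip
(b) Let the call from each $z_s$ put $B_s$ into $\Omega$. Then every $U$ lies in the cluster of its seed. For $v\in B_1$ we have $M_{v,z_2}\ge M_{v,z_1}$, so no threshold on this row yields $C_1$.

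\smallskip
(c) Take four cliques $B_1,\dots,B_4$ of size $n/4$, and join nodes in different cliques with weight $\omega=(\log n)^{-1/4}$. Let $\hat n=n/2$ and let $U\subset B_1$ have size $0.18n$, so that $3r=0.96n$. The matrix $L$ is symmetric and its kernel consists of the constant vectors. Its other eigenvalues are $(4+o(1))\omega$ and $1+O(1/n)$. A $3r$-sparse unit vector has squared distance at least $0.04$ from the constants. Hence $1-\delta_{3r}(L)\ge\omega^2/2$ for large $n$, and $(\delta_{3r}(L))^{\log n}=o(1)$. Both partitions $\{B_1\cup B_2,\,B_3\cup B_4\}$ and $\{B_1\cup B_3,\,B_2\cup B_4\}$ have $\|\Delta L\|=O(\omega)$ and $U\subset C_1$, yet their first clusters differ in $n/2$ nodes. \qed

\end{document}
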